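# On the Convergence of Memory-Based Random Walks with Vanishing Memory Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory-based random walk (MRW) of Bian et al. detects local communities by restarting a walker from a running average of its highest-scoring nodes. Its convergence theorem requires the $t$-th memory update to have weight $\beta^{t-1}$ with $\beta<1$. We prove that single-query MRW converges whenever the weights tend to zero, however slowly, for every finite transition matrix, every restart probability in $(0,1)$ and every window length. If the weights also have infinite sum, the limiting walker restarts only at its own highest-scoring nodes. For weights $(t+1)^{-a}$ with $0<a\le1$, the error on each instance is $O(t^{-a})$. Conversely, for any weights bounded away from zero, convergence fails for some undirected weighted graph, query and restart probability. This determines exactly which nonincreasing weight sequences guarantee convergence. For multiple queries, we prove convergence when the reinforcement factor also tends to zero, and show that a constant factor can cause oscillation on three nodes.**

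## I. Introduction

Local community detection asks for the part of a network that surrounds a query node. A standard approach ranks nodes by the scores of a random walk that restarts at the query [2]. The ranking is biased when the query lies at the edge of its community. Bian et al. [1] therefore proposed MRW, in which the restart distribution is a *memory* of the nodes that have had the highest score. At time $t$, recent top nodes enter the memory with weight $\eta_t=\beta^{t-1}$, where $0<\beta<1$. Their Lemma 1 and Theorem 1 show that the score vectors converge.

This guarantee has two limitations. First, the argument needs $\sum_t\eta_t<\infty$, so it excludes even the uniform average of the history, $\eta_t=1/(t+1)$. Second, a summable schedule stops the memory whether or not it agrees with the scores. For example, on a three-node path queried at one end, the limiting walker can keep restarting at that end although the middle node has the highest score (Section III-B).

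In this paper, we remove the summability requirement. Our results are as follows.

- If $\eta_t\to0$, single-query MRW converges for every finite transition matrix, including those of directed graphs. If also $\sum_t\eta_t=\infty$, the limiting memory is supported on the top nodes of the limiting score vector, and we bound the error for all large $t$ (Theorem 1).
- If $\liminf\eta_t>0$, convergence fails for some connected undirected weighted graph, query and restart probability (Theorem 4). Thus the hypothesis $\eta_t\to0$ is the weakest possible among nonincreasing schedules.
- Theorem 1 extends to multiple queries if the reinforcement factor tends to zero. It fails on a suitable instance for every constant factor in $(0,1/2)$ (Theorem 2).

The main tool is a potential function that stays close to the largest score and does not decrease when the memory is updated with nearly top nodes.

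Section II discusses earlier work. Section III defines the model and proves convergence. Section IV gives a stopping rule. Section V constructs the non-convergent walks, and Section VI concludes.

## II. Related Work

**Memory-based walks.** The closest work is [1], which has a journal version [3]. The later model of Luo et al. [4] also obtains convergence from a geometric decay factor. We have not had access to the supplement of [1] or the text of [3], so our comparisons concern the recursions and statements printed in [1].

**Other walks with feedback.** Spacey random walks [5] use their whole history. Fasino and Tudisco [6] prove global convergence of such iterations under a contraction condition on ergodicity coefficients. Feedback PageRank [7] reuses the entire score vector for restarting, which is a linear update. The selection of top nodes in MRW is discontinuous, so these arguments do not apply.

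**Fictitious play.** With vanishing, non-summable weights, the memory follows a single-population form of generalised weakened fictitious play [8], with the personalized PageRank matrix as payoff matrix. Fictitious play approaches equilibrium in zero-sum and identical-interest games [9], [10], but can cycle in general [11]. Our payoff matrices need not belong to either class.

Our proof draws on three known ideas. The largest payoff serves as a Lyapunov function in [11]. Comparing tied coordinates through a weighted average resembles local pooling in queueing theory [12]. The weights we use are the classical equilibrium charges of a killed Markov chain [13]. All facts needed are proved below.

## III. The MRW Model

Table I lists the main symbols. Norms are $\ell_1$ norms, $v(A)=\sum_{i\in A}v(i)$, and $a_+=\max\{a,0\}$.

TABLE I. SYMBOLS AND DEFINITIONS

| Symbol | Definition |
|---|---|
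| $V,\ n,\ P$ | finite node set, its size, a row-stochastic matrix on $V$ |
| $\alpha,\ c$ | $0<\alpha<1$ and $c=1/(1-\alpha)$ |
| $K,\ \eta_t$ | window length $K\ge1$, memory weights $\eta_t\in[0,1]$ |
| $x^{(t)},\ v^{(t)}$ | score vector, memory vector |
| $M$ | $(1-\alpha)(I-\alpha P^\top)^{-1}$, a column-stochastic matrix |
| $m(v),\ g(v)$ | top score $\max_i(Mv)(i)$, gap $m(v)-v^\top Mv$ |

### A. Single Query MRW

The *key positions* of a score vector are the nodes where it is largest. Let $e^{(t)}$ be uniform on the key positions of $x^{(t)}$, and let $\bar e^{(t)}=\frac1K\sum_{j=0}^{K-1}e^{(t-j)}$. The walk is

$$x^{(t+1)}=\alpha P^\top x^{(t)}+(1-\alpha)v^{(t)},\tag{1}$$

$$v^{(t)}=(1-\eta_t)v^{(t-1)}+\eta_t\bar e^{(t)}.\tag{2}$$

The vectors $x^{(0)}$, $v^{(0)}$ and $e^{(t)}$ for $t\le0$ are the point mass at the query $q$. The model of [1] has an undirected graph and $\eta_t=\beta^{t-1}$.

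For a probability vector $v$, call node $i$ *$\delta$-top* if $(Mv)(i)\ge m(v)-\delta$. Call $v$ *self-consistent* if it is supported on the key positions of $Mv$, that is, if $g(v)=0$.

Define

$$\ell_0=1,\qquad \ell_t=\alpha\ell_{t-1}+\eta_t,\qquad \delta_t=2(K+1)\sup_{s>t-K}\ell_s\quad(t\ge K).\tag{3}$$

The sequence $\delta_t$ is positive, nonincreasing and independent of $P$. It tends to zero if $\eta_t$ does.

### B. Convergence

We first bound the lag between scores and memory. Write $\Delta^{(t+1)}=\|x^{(t+1)}-x^{(t)}\|$. The bound on this quantity follows the argument of [1].

*Lemma 1:* We have $\Delta^{(t+1)}\le2\ell_t$ and $\|x^{(t)}-Mv^{(t)}\|\le2\ell_t$. For $t\ge K$ and $t-K<s\le t$,

$$\|x^{(s)}-Mv^{(t-1)}\|\le\delta_t.\tag{4}$$

Hence $\bar e^{(t)}$ is supported on $\delta_t$-top nodes for $v^{(t-1)}$.

*Proof:* By (2), $\|v^{(t)}-v^{(t-1)}\|\le2\eta_t$. Thus $\Delta^{(t+1)}\le\alpha\Delta^{(t)}+2\eta_t$. Also,

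$$x^{(t)}-Mv^{(t-1)}=\alpha P^\top\big(x^{(t-1)}-Mv^{(t-1)}\big),$$

so $r_t=\|x^{(t)}-Mv^{(t)}\|$ satisfies $r_t\le\alpha r_{t-1}+2\eta_t$. The first two bounds follow from $\Delta^{(1)},r_0\le2$.

The left side of (4) is at most $2\ell_s+2\sum_{j=t-K+1}^t\eta_j\le\delta_t$. Finally, if $i$ maximizes a vector $x$, then $y(j)-y(i)\le\|x-y\|$ for all $y$ and $j$. ■

For non-summable weights, Lemma 1 does not prevent the scores from cycling slowly. To exclude this, let $\tau_A\ge0$ be the hitting time of a nonempty set $A\subseteq V$ by the chain $P$. With $\alpha^\infty=0$, put

$$h_A(i)=\mathbb E_i[\alpha^{\tau_A}],\qquad w_A=c(I-\alpha P)h_A,\qquad C_A=\sum_iw_A(i).$$

*Lemma 2:*

1. $w_A=0$ outside $A$, and $1\le w_A\le c$ on $A$. If $A\subseteq A'$, then $w_{A'}\le w_A$ on $A$.
2. $w_A^\top M=h_A^\top$. Moreover, $h_A=1$ on $A$ and $0\le h_A\le\alpha$ outside $A$.
3. If $z=Md$, then $\|z\|\le c\sum_{i\in A}|z(i)|+\sum_{i\notin A}|d(i)|$.

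*Proof:* Part 2 follows from the definitions. Outside $A$, conditioning on the first step gives $h_A=\alpha Ph_A$. On $A$, we have $w_A=c(1-\alpha Ph_A)$. Part 1 follows because $0\le h_A\le h_{A'}\le1$.

For part 3, the identity $z=\alpha P^\top z+(1-\alpha)d$ gives

$$\sum_{i\notin A}|z(i)|\le\alpha\|z\|+(1-\alpha)\sum_{i\notin A}|d(i)|.$$

Add $\sum_{i\in A}|z(i)|$ to both sides and rearrange. ■

Thus $h_A^\top v/C_A$ is a weighted average of $Mv$ over $A$, and moving the memory toward any distribution on $A$ cannot decrease it. We add a bonus that forces the best set to contain every nearly top node. For $\delta>0$ and an integer $N\ge1$, define

$$B_k=c\delta k^{c+1},\qquad \Psi(v)=\max_{1\le|A|\le N}\frac{h_A^\top v+B_{|A|}}{C_A}.\tag{5}$$

*Lemma 3:* Let $v$ be a probability vector, let $A$ attain the maximum in (5), and let $k=|A|$. Then $m(v)<\Psi(v)\le m(v)+c\delta k^c$, and every node of $A$ is $B_k$-top.

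If $k<N$, then $A$ contains every $\delta$-top node. In that case, for every distribution $u$ on the $\delta$-top nodes and every $\eta\in[0,1]$,

$$\Psi\big((1-\eta)v+\eta u\big)\ge\Psi(v)+\frac{\eta\,v(V\setminus A)}{c\,C_A}.\tag{6}$$

*Proof:* Write $y=Mv$ and $\lambda=\Psi(v)$. Singleton sets show that $\lambda>m(v)$. By Lemma 2, every admissible $A'$ satisfies

$$B_{|A'|}\le\sum_{i\in A'}w_{A'}(i)\big(\lambda-y(i)\big),\tag{7}$$

with equality for $A'=A$. All terms are positive and all weights are at least one. Hence $\lambda-m(v)\le B_k/k$, and $\lambda-y(i)\le B_k$ on $A$. This proves the first assertions.

Suppose that $k<N$ and that some $j\notin A$ is $\delta$-top. Apply (7) to $A\cup\{j\}$. The weights on $A$ do not increase, and the weight of $j$ is at most $c$. Therefore

$$B_{k+1}\le B_k+c\Big(\frac{B_k}{k}+\delta\Big)=c\delta\big(k^{c+1}+ck^c+1\big).$$

This contradicts $(k+1)^{c+1}>k^{c+1}+(c+1)k^c$.

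It follows that $h_A^\top u=1$. To obtain (6), use the same set $A$ at the new vector and note that $1-h_A^\top v\ge v(V\setminus A)/c$. ■

The next lemma bounds the total weight of the steps at which the gap is large. For $\eta_t\to0$ and $0<\epsilon<1$, let $t_\epsilon$ be the least $t\ge K$ with $\delta_t\le\epsilon/(c\lceil2/\epsilon\rceil^{c+1})$.

*Lemma 4:* If $\eta_t\to0$, then

$$\sum_{t\ge t_\epsilon}\eta_t\big(g(v^{(t-1)})-\epsilon\big)_+\le2c.$$

*Proof:* Take $N=\lceil2/\epsilon\rceil$ and $\delta=\epsilon/(cN^{c+1})$ in (5), so that $B_k\le\epsilon$ for $k\le N$. The function $\Phi=\max\{\Psi,\epsilon\}$ takes values in $[\epsilon,1+\epsilon]$. It suffices to show, for $t\ge t_\epsilon$ and $v=v^{(t-1)}$, that

$$\Phi(v^{(t)})-\Phi(v)\ge\frac{\eta_t}{2c}\big(g(v)-\epsilon\big)_+.\tag{8}$$

If $\Psi(v)\le\epsilon$, then $\Phi(v)=\epsilon$ and $g(v)\le m(v)\le\epsilon$, so (8) holds.

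Otherwise, a maximizing set satisfies $\epsilon<\Psi(v)<2/C_A\le2/|A|$. Hence $|A|<N$. All nodes of $A$ are $\epsilon$-top, so

$$g(v)\le\epsilon+m(v)\,v(V\setminus A)\le\epsilon+\frac{2v(V\setminus A)}{C_A}.$$

By Lemma 1, we may apply (6) with $u=\bar e^{(t)}$. This gives (8). ■

We can now prove the main theorem.

*Theorem 1:* Let $P$, $\alpha$, $K$ and $q$ be arbitrary, and let $\eta_t\to0$. Then $v^{(t)}$ converges to a vector $v^*$, and $x^{(t)}$ converges to $x^*=Mv^*$.

If also $\sum_t\eta_t=\infty$, then $v^*$ is self-consistent. In this case there is an instance-dependent time $t_0$ such that, for all $t>t_0$,

$$\|x^{(t)}-x^*\|\le3c^3\kappa^{c+1}\delta_t+2c\prod_{s=t_0+1}^t(1-\eta_s),\tag{9}$$

where $\kappa$ is the number of key positions of $x^*$.

*Proof:* By Lemma 1, convergence of $v^{(t)}$ implies that of $x^{(t)}$. If $\sum_t\eta_t<\infty$, then $v^{(t)}$ is Cauchy. Assume from now on that the sum is infinite.

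*The gap tends to zero.* Fix $\epsilon\in(0,1)$ and put $a_t=(g(v^{(t)})-\epsilon)_+$. Lemma 4 gives $\sum_t\eta_ta_{t-1}<\infty$, and hence $\liminf a_t=0$. The function $g$ is $3$-Lipschitz on probability vectors, so $|a_t-a_{t-1}|\le6\eta_t$. Therefore $a_{t-1}^2-a_t^2\le12\eta_ta_{t-1}$. Summing up to times along which $a_t\to0$, we obtain

$$a_t^2\le12\sum_{s>t}\eta_sa_{s-1}\longrightarrow0.$$

Since $\epsilon$ was arbitrary, every accumulation point of $v^{(t)}$ is self-consistent.

*The memory converges.* If $v$ is self-consistent with support $A$, then $C_Am(v)=w_A^\top Mv=h_A^\top v=1$. Two self-consistent vectors with support $A$ therefore have the same scores on $A$. By Lemma 2(3) and the invertibility of $M$, they are equal. So there are finitely many accumulation points. A bounded sequence with finitely many accumulation points and increments tending to zero converges.

*The rate.* Let $A$ be the set of key positions of $x^*$. Choose $t_0\ge K$ so that, for all $t>t_0$, the set $A$ contains both the support of $\bar e^{(t)}$ and all $c\delta_tn^{c+1}$-top nodes for $v^*$. Fix $t>t_0$. By (2),

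$$\omega:=v^{(t)}(V\setminus A)\le\prod_{s=t_0+1}^t(1-\eta_s).$$

Use (5) with $\delta=\delta_t$ and $N=n+1$. By Lemmas 1 and 3, $\Psi(v^{(s)})$ is nondecreasing for $s\ge t$, and every maximizing set at $v^*$ lies in $A$. Since $\Psi$ is continuous,

$$m(v^{(t)})\le\Psi(v^*)\le m(v^*)+c\delta_t\kappa^c.$$

Thus $z=M(v^{(t)}-v^*)$ is at most $c\delta_t\kappa^c$ on $A$. Also, $w_A^\top z=h_A^\top v^{(t)}-1\ge-\omega$. Consequently,

$$\sum_{i\in A}|z(i)|\le2\sum_{i\in A}w_A(i)z(i)_+-w_A^\top z\le2c^2\kappa^{c+1}\delta_t+\omega.$$

Lemma 2(3) gives $\|z\|\le2c^3\kappa^{c+1}\delta_t+(c+1)\omega$. Adding $\|x^{(t)}-Mv^{(t)}\|\le\delta_t$ proves (9). ■

For $\eta_t=(t+1)^{-a}$ with $0<a\le1$, we have $\delta_t=O(t^{-a})$, and the product in (9) is at most $(t_0+1)/(t+1)$. Hence $\|x^{(t)}-x^*\|=O(t^{-a})$ on each instance.

*Example.* Take the unweighted path $1-2-3$ with $q=1$ and $\alpha=4/5$. For every distribution $v$, the vector $y=Mv$ has $y(2)\ge4/9$ and $y(1),y(3)\le\frac15+\frac25y(2)<y(2)$. The only self-consistent vector is therefore the point mass at node 2.

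With $\eta_t=\beta^{t-1}$ and $K\ge2$, we have $v^*(1)\ge\frac12\prod_{s\ge1}(1-\beta^s)>0$, so the limit is not self-consistent. With $\eta_t=1/(t+1)$, Theorem 1 gives $v^*(1)=0$, while $v^{(t)}(1)\ge1/(t+1)$. By (1), the score error is then not $o(1/t)$. The rate for $a=1$ is thus sharp.

### C. Multi-Query MRW

With several queries, each walker $i$ first applies (1) to obtain an intermediate vector $y_i^{(t)}$. Two distinct walkers are *linked* if the cosine similarity of these vectors exceeds a threshold $\theta\ge0$. The reinforced score is

$$x_i^{(t)}=(1-\gamma_t)y_i^{(t)}+\gamma_t\sum_jR^{(t)}(j,i)\,y_j^{(t)},$$

where $\gamma_t\in[0,1]$ and $R^{(t)}(\cdot,i)$ is the distribution on the walkers linked to $i$ that is proportional to their similarities with $i$. A walker without links keeps $y_i^{(t)}$. Each memory is updated by (2), using the reinforced score.

Convergence with constant $\gamma_t$ is asserted in [1, Section III-C]. Part 2 below shows that this assertion needs a further hypothesis.

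*Theorem 2:*

1. If $\eta_t\to0$ and $\gamma_t\to0$, then Theorem 1 holds for every walker, with $\ell_t=\alpha\ell_{t-1}+\eta_t+\gamma_t$ in (3).
2. Let $\gamma_t=\gamma\in(0,1/2)$, let $\alpha$ be sufficiently small in terms of $\gamma$, and let $\theta=\alpha\gamma(1-\gamma/10)$. On the unweighted path $1-2-3$ with all three nodes as queries, the scores do not converge, for any $K$ and any memory weights.

*Proof:* Reinforcement moves a vector by at most $2\gamma_t$, so the recursion in Lemma 1 becomes $r_t\le\alpha r_{t-1}+2\eta_t+2\gamma_t$. Hence $r_t\le2\ell_t$ and (4) remain valid. Lemma 4 and Theorem 1 use the score recursion only through these bounds. This proves part 1.

For part 2, assume $(1-\alpha)(1-\gamma)>1/2$. By induction, each walker has more than half its mass at its query, and its memory never changes. By symmetry, $b_t:=x_1^{(t)}(2)=x_3^{(t)}(2)$, and $b_t<1/2$. Expanding (1) gives, uniformly in $t$,

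$$\cos\big(y_1^{(t+1)},y_3^{(t+1)}\big)=\alpha b_t+O(\alpha^2),$$

$$\cos\big(y_1^{(t+1)},y_2^{(t+1)}\big)=\alpha\big(1-b_t+\tfrac12x_2^{(t)}(2)\big)+O(\alpha^2).$$

The second similarity lies in $(\alpha/2,2\alpha)$, so walkers 1 and 2 are always linked. For $t\ge1$ we also have $b_t=\gamma R^{(t)}(2,1)+O(\alpha)$.

If walkers 1 and 3 are unlinked at time $t$, then $b_t=\gamma+O(\alpha)$, so they are linked at time $t+1$. If they are linked at time $t$, then

$$R^{(t)}(2,1)\le\frac{2\alpha}{2\alpha+\theta}\le1-\frac\gamma5,$$

so they are unlinked at time $t+1$. The link alternates forever, and $|b_{t+1}-b_t|\ge\gamma^2/5-O(\alpha)$. ■

## IV. Algorithm

By Lemma 1, $\Delta^{(t)}$ becomes small as soon as the weights have been small for a while. For non-summable weights, a more informative stopping test uses the observable gap

$$\hat g_t=\max_ix^{(t)}(i)-(v^{(t-1)})^\top x^{(t)}.$$

Given $0<\epsilon<1$, iterate (1)–(2) and stop at the first $t\ge t_\epsilon$ with $\hat g_t\le3\epsilon$.

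*Theorem 3:* If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, this rule stops, with $g(v^{(t-1)})\le4\epsilon$ and $\|x^{(t)}-Mv^{(t-1)}\|\le\epsilon$. For $\eta_t=(t+1)^{-(c+2)/(c+3)}$, it stops within $O(\epsilon^{-(c+3)})$ iterations, where the constant depends only on $\alpha$ and $K$.

*Proof:* For $t\ge t_\epsilon$, (4) gives $\|x^{(t)}-Mv^{(t-1)}\|\le\epsilon$, and hence $|\hat g_t-g(v^{(t-1)})|\le\epsilon$. A failed test therefore implies $g(v^{(t-1)})>2\epsilon$. By Lemma 4, the weights of all failed tests sum to at most $2c/\epsilon$. For the stated schedule, $t_\epsilon=O(\epsilon^{-(c+3)})$ and $\sum_{s=t}^{2t}\eta_s=\Omega(t^{1/(c+3)})$. ■

The rule certifies approximate self-consistency. It does not certify closeness to the eventual limit.

## V. Non-Vanishing Weights

*Theorem 4:* Let $K\ge1$ and $\liminf\eta_t>0$. There are $\alpha\in(0,1)$, a connected undirected weighted graph and a query for which single-query MRW has $\limsup\Delta^{(t)}>0$.

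Some restriction on $\alpha$ is unavoidable, since for $\alpha<1/2$ the query remains the only key position.

The graph is a long chain along which mass drifts in one direction. Restarts at its head emit a pulse. The key position follows the pulse through many stations, whose restarts amplify it. The amplified pulse then draws the key position to a station too weak to keep it, and the key position returns to the head. A final station cuts off the new pulse, and the cycle repeats. The rest of this section is the proof.

### A. The Network

Fix $\eta>0$ and $t_*$ with $\eta_t\ge\eta$ for $t\ge t_*$. Let $r$ be an integer, large in terms of $K/\eta$. Constants in $O(\cdot)$ are absolute. Put $k=r^6$, $F=k+2$, $\rho=r^{-7}$, and

$$\lambda_0=1,\quad \lambda_i=r^{-4}(1+i/k)\ \ (1\le i\le k),\quad \lambda_{k+1}=r^{-8},\quad\lambda_F=r^{-5}.$$

Choose a positive integer $N_0$ making every $N_0/\lambda_i$ an integer. Put $\epsilon=r^{-13}/N_0$, so that $k\epsilon\le\rho$. Take an integer $L\ge t_*+K+\eta^{-1}\ln(1/\epsilon)$, and set $\tau=(k+2)L$ and $T=100k\tau$. Next choose $\alpha$ sufficiently close to 1, and finally choose $H$ sufficiently large.

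The nodes are the query $q$ and layers numbered $-1,0,\dots,5T+1$. *Station $i$* is layer $p_i$, where

$$p_0=0,\quad p_i=2T+(i-1)\tau\ \ (1\le i\le k),\quad p_{k+1}=4T,\quad p_F=5T.$$

It has $N_0/\lambda_i$ nodes. Let $n_0$ count the station nodes together with $q$. Every other layer has more than $cn_0$ nodes.

Define a distribution $\mu$ on the layers. It gives mass $\rho$ to layer $-1$, mass $1-\alpha$ to each layer in $(T/2,3T/2]$, mass $3N_0r^5(1-\alpha)$ to each layer in $(5T-L,5T]$, and the remainder to the last layer.

The edges come in the following groups, with equal weights inside each group.

- Consecutive layers are completely joined. The total weight is $\rho$ between layers $-1$ and $0$, is $1-\rho$ between $0$ and $1$, and is $H^l$ between $l$ and $l+1$ for $l\ge1$.
- The first and last layers carry cliques, which add $\rho\alpha c$ and $H^{5T+1}$ to their respective total degrees.
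- The query is joined to all of layer $l$ with total weight $\mu(l)/H$ whenever $\mu(l)>0$.

By symmetry, scores are constant on layers. While the memory is supported on the stations and $q$, one of these nodes receives score at least $1/(cn_0)$, and every other node has a smaller score. By induction, only stations and $q$ are ever key.

### B. The Scores

For $t\ge1$, let $u_i(t)$ be the mass of $v^{(t-1)}$ on station $i$, and let $\sigma_i(t)$ be $cN_0$ times the entry of $x^{(t)}$ at a node of that station. Define $u_q$ and $\sigma_q$ likewise. For $t\le0$, set $u_i(t)=0$, except that $u_0(t)=1$ for $-3T/2<t\le-T/2$. This convention accounts for the initial mass on layers $(T/2,3T/2]$.

We use two consequences of (2) throughout.

- For $t>L$, the vector $v^{(t-1)}$ is a convex combination in which $e^{(t-L)},\dots,e^{(t-1)}$ have total weight at least $1-\epsilon$.
- If station $i$ alone is key at time $t-1\ge t_*$, then $u_i(t)\ge\eta/K$.

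As $H\to\infty$, the induced chain on the layers and $q$ has the following limit. The query moves according to $\mu$. Layer $-1$ moves to $0$ with probability $1-\alpha$ and otherwise stays. Layer $0$ moves to $-1$ with probability $\rho$ and otherwise to $1$. Later layers move forward, and the last is absorbing.

Run (1) with this limiting chain and the *actual* memory vectors. Since (1) contracts by $\alpha$, the resulting layer masses approximate the actual ones arbitrarily well for large $H$, uniformly in time. In this comparison process, the mass $z_t$ of layer $-1$ satisfies $z_0=0$, $z_1=\alpha\rho$ and

$$z_{t+1}=\alpha^2z_t+\alpha(1-\alpha)\rho\big(u_0(t)+u_q(t)+\alpha z_{t-1}\big).\tag{10}$$

Induction gives $z_t\le\rho$. Following the mass along the chain gives, for $t\ge1$,

$$\sigma_0(t)=u_0(t)+z_{t-1}+O(r^{-13}),\qquad\sigma_q(t)=N_0u_q(t)+O(r^{-13}),$$

$$\sigma_i(t)=\lambda_i\Big(\sum_{j=0}^iu_j(t-p_i+p_j)+O(\rho)\Big)\quad(1\le i\le F).\tag{11}$$

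The only exception is that $\sigma_F(t)\ge2N_0$ for $1\le t\le L$, because of the initial mass on layers $(5T-L,5T]$. The errors absorb the discount over at most $5T+1$ steps and the contribution of restarts at $q$ to (11). Both vanish as $\alpha\to1$.

### C. The Cycle

Initially, $F$ alone is key for $1\le t<T/2$. For $t\le L$, this follows from $\sigma_F\ge2N_0$. Afterwards, $u_F\ge1-\epsilon$ gives $\sigma_F\ge r^{-5}/2$, while all other scores are $O(r^{-7})$.

We claim that the walk then proceeds in rounds. A round has an origin $s$, the first being $-3T/2$. The next origin is $s+D$, where $D\in[4T,4T+2\tau]$ may depend on the round. Table II gives the key stations at time $s+t$.

TABLE II. KEY STATIONS IN ONE ROUND

| Phase | Range of $t$ | Key stations |
|---|---|---|
| (a), $1\le i\le k$ | $[p_i,\ p_i+iL)$ | among $i-1,i$ (among $F,1$ if $i=1$) |
| (b), $1\le i\le k$ | $[p_i+iL,\ p_{i+1})$ | $i$ alone |
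| (c) | $[4T,\ D)$ | among $0,k,k+1$, but not $0$ alone |
| (d) | $[D,\ 5T)$ | $0$ alone |
| (e) | $[5T,\ 5T+kL)$ | among $0,F$ |
| (f) | $[5T+kL,\ D+2T)$ | $F$ alone |

We prove the claim by induction on time. The estimates needed at any time depend only on earlier key positions, which we assume follow the table.

*A lower bound at station 0.* Any $10T$ consecutive earlier positive times contain a whole phase (d), so $u_0$ sums to at least $T/2$ over them. By (10),

$$z_{j+10T}\ge\alpha^{20T}\big(z_j+(1-\alpha)\rho T/2\big).$$

For $\alpha$ close to 1, this inequality preserves the bound $z_j\ge\rho/50$, which holds for $1\le j\le10T$. Hence $\sigma_0\ge\rho/60$ from time 2 on. Call a score *negligible* if it is $O(r^{-8})$. Such a score cannot be key. In particular, $\sigma_q$ stays negligible after time $L$.

*Bounds within a round.* From now on, $\sigma_i$ and $u_i$ denote values at time $s+t$, where $2T\le t<D+2T$. Put $U_j(\xi)=u_j(s+p_j+\xi)$. Then (11) reads

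$$\sigma_i=\lambda_i\Big(\sum_{j=0}^iU_j(t-p_i)+O(\rho)\Big).$$

When station 0 is not the only key station, it receives at most $2r^{-4}$ of the key-position vector. Together with the table and the initial convention, this gives:

- $U_0\ge1-\epsilon$ on $[L,T/2]$. Also, $U_0\le3r^{-4}$ on $[-2T,0]\cup[3T/2,D]$, and $U_0\le\epsilon$ on $[-2T,-T/2]$.
- For $1\le j<k$, $U_j\ge1-\epsilon$ on $[(j+1)L,\tau]$, and $U_j\le\epsilon$ on $[-3T,0]\cup[\tau+(j+2)L,D]$.
- $U_k,U_{k+1}\le\epsilon$ on $[-T,0]$.

Substituting these bounds, and bounding the remaining terms by one, we obtain three estimates.

(S1) Always $\sigma_{k+1}=O(r^{-2})$. This score is negligible outside $[4T,4T+2\tau)$, and is at least $r^{-2}/2$ on $[4T+kL,4T+\tau]$.

(S2) We have $\sigma_F=O(r^{-5})$ outside $[5T,5T+2\tau)$, and $\sigma_F\ge r/2$ on $[5T+kL,5T+\tau]$.

(S3) For $1\le i\le k$, the score $\sigma_i$ is negligible when $t\le p_i$. When $t\ge4T$, it is negligible for $i<k$, and $\sigma_k=\lambda_ku_k+O(r^{-8})$.

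*Phases (a) and (b).* Here $u_0\le\epsilon$, so $\sigma_0=O(r^{-7})$. Also $\sigma_F=O(r^{-5})$, and stations $i+1,\dots,k+1$ have negligible scores.

Let $i=1$. In (a), $u_F+u_1\ge1-\epsilon$, so one of these two stations has score at least $r^{-5}/3$. In (b), the term $U_0$ gives $\sigma_1\ge r^{-4}/2$. Both phases follow.

Let $i\ge2$. Consecutive values among $\lambda_1,\dots,\lambda_k$ have ratio at least $1+1/(2k)$. This dominates relative errors $O(\rho)$, because $k\rho=1/r$. For $1\le j\le i-2$, we have $t-p_j\ge2\tau$, and thus $\sigma_j\le\lambda_j(1+O(\rho))$. In (a), the term $U_0$ gives $\sigma_{i-1}\ge\lambda_{i-1}(1-O(\rho))$, so only $i-1$ and $i$ can be key.

In (b), as long as $t\le p_i+\tau$,

$$\sigma_i\ge\lambda_i(2-O(\rho)),\qquad \sigma_{i-1}\le\lambda_{i-1}(2+O(\rho)).$$

The first bound uses $U_0$ and $U_1$. The second holds because only $U_0$ and $U_{i-1}$ can exceed $\epsilon$ there. So $i$ alone is key. The remaining case is $i=k$ and $t>p_k+\tau$. Then $u_k\ge1-\epsilon$, while $\sigma_j\le\lambda_j(1+O(\rho))$ for all $1\le j<k$. Hence $k$ alone stays key.

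*Phase (c).* Define $D$ as the first $t\ge4T$ at which station 0 alone is key. For $4T\le t\le\min\{D,4T+2\tau\}$, every term $U_j$ in $\sigma_F$ is at most $\epsilon$, so $\sigma_F$ is negligible. By (S3), only $0,k,k+1$ can be key.

Suppose that $D>4T+2\tau$. By (S1) and (S3), station $k$ is not key on $[4T+kL,4T+\tau]$, an interval of length $2L$. Its score therefore becomes negligible and stays so. At $t=4T+2\tau$, the score $\sigma_{k+1}$ is negligible too. Station 0 alone is then key, a contradiction.

*Phase (d).* If station 0 alone was key at the previous step, then $\sigma_0\ge\eta/(2K)$. All other scores are $O(r^{-2})$, so it remains the only key station.

*Phases (e) and (f).* After (d), we have $u_k\le\epsilon$, so all scores except $\sigma_0$ and $\sigma_F$ are negligible. Since $\sigma_0\le2$, (S2) shows that $F$ alone is key on $[5T+kL,5T+\tau]$. From then on, $u_F\ge1-\epsilon$ gives $\sigma_F\ge r^{-5}/2$ and $\sigma_0=O(r^{-7})$. This completes the induction.

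In every round, $\sigma_0\ge1/2$ at the end of (d). At most $2T$ steps later, $\sigma_0=O(r^{-7})$. Therefore $\Delta^{(t)}$ does not tend to zero, which proves Theorem 4. ■

Theorems 1 and 4 together give the following characterization.

*Corollary 1:* Fix $K$ and a nonincreasing schedule $(\eta_t)$. Single-query MRW converges for all connected undirected weighted graphs, all queries and all $\alpha\in(0,1)$ if and only if $\eta_t\to0$. The same equivalence holds over all finite transition matrices.

## VI. Conclusion

We have extended the convergence theorem for single-query MRW from geometric weights to all weights that tend to zero, and shown that no other nonincreasing schedule guarantees convergence on every instance. Vanishing weights with infinite sum also produce a self-consistent limit, which geometric weights need not do. The convergence theorem carries over to multiple walkers whose reinforcement factor tends to zero. We have not studied how these schedules affect detection accuracy on real networks.
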